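# LOWER BOUNDS FOR RATIONAL BLOCK PRECONDITIONERS FOR DOUBLE SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limits of block preconditioners that treat the two constraints of a double saddle point system separately. We consider all *rational rules*, that is, constructions that depend piecewise rationally on the data and respect direct sums. These include every formula built from the blocks by sums, products, transposes and inverses. Let the constraints have sizes $m,p\ge2$. If the $(3,3)$ block is zero, the best positive definite block diagonal rational rule needs exactly $\min(m,p)+2$ MINRES steps to terminate in the worst case. Without definiteness the optimal count drops to four, and an explicit preconditioner attains it. With a general semidefinite $(3,3)$ block it is $p+2$ in either case. We also bound the rate of convergence when the $(3,3)$ block is zero. A fixed rational rule whose leading block is spectrally equivalent to that of the system needs $\Omega(\theta^{-1}\log(1/\varepsilon))$ steps in the worst case to reduce the residual by a factor $\varepsilon$, as the angle $\theta$ between the constraints tends to zero. Two preconditioners of Beik and Benzi attain this order.

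**Key words.** double saddle point problems, block preconditioning, Krylov methods, minimal polynomial, lower bounds

**AMS subject classifications.** 65F08, 65F10, 15A18

## 1. Introduction.

This paper concerns the limits of block preconditioning for nonsingular linear systems $\mathscr Au=b$ with

$$
\mathscr A=\begin{bmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{bmatrix}. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B$ and $C$ have $m$ and $p$ rows, $D$ is symmetric positive semidefinite, and $n\ge m+p$. Porous media flow, liquid crystal models and interior point methods all produce such systems; see [1, 5].

For a single constraint with a zero diagonal block, Murphy, Golub and Wathen [10] gave a block diagonal preconditioner with which MINRES terminates in three steps. For (1.1) with $D=0$, their construction requires merging $B$ and $C$ into one block. Beik and Benzi [1] also studied preconditioners that keep the constraints apart, among them

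$$
\mathscr P_D=\begin{bmatrix}A&0&0\\0&S_B&0\\0&0&S_C\end{bmatrix},\qquad
\mathscr P_T=\begin{bmatrix}A&B^T&C^T\\0&-S_B&0\\0&0&-S_C\end{bmatrix}, \tag{1.2}
$$

where $S_B=BA^{-1}B^T$ and $S_C=CA^{-1}C^T$. For these, the number of distinct eigenvalues can grow with the size of the system, and the eigenvalues need not stay away from zero [1, Remarks 4.3 and 4.5]. We ask whether better formulas for the diagonal blocks could remove either defect.

Earlier analyses mostly concern particular formulas. Southworth and Olivier [14] showed that a block diagonal preconditioner containing the exact Schur complement need not give a bounded number of steps for general $2\times2$ block matrices. They asked whether some other second block is optimal. For block tridiagonal double saddle point systems with zero trailing diagonal blocks, the Schur complement preconditioner leaves six eigenvalues [6]; see also [4]. The SPD preconditioner of Pearson and Potschka [12] for the tridiagonal form leaves two, but it is not block diagonal.

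For the form (1.1), eigenvalue estimates for several block diagonal preconditioners are given in [3, 5]. Bergamaschi and Bergamaschi [3] note the influence of the angle between the constraints. They also observe that replacing $S_C$ by the exact second Schur complement can slow MINRES down. It is known that transforming the two constraints separately cannot improve a condition number determined by this angle; see [11, Theorem E.2]. That result is not a bound on Krylov residuals, and it does not address indefinite or nonsymmetric blocks.

We prove lower bounds for all *rational rules* (Definition 2.1). This class contains every expression formed from $A,B,C,D$ by sums, products, transposes and inverses, regardless of its length. Our first main result (Theorem 3.5) gives the exact optimal termination counts, shown in Table 1.

**Table 1.** *Worst-case number of steps to exact termination with the best block diagonal rational rule, for $m,p\ge2$.*

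| | $D=0$ | $D\succeq0$ |
|---|---|---|
| SPD blocks | $\min(m,p)+2$ | $p+2$ |
| arbitrary nonsingular blocks | $4$ | $p+2$ |

Thus a rational analogue of [10] exists in just one of the four cases. For rules given by a single formula, the lower bounds hold for almost every system.

Our second main result (Theorem 4.2) concerns convergence to a tolerance when $D=0$. Among fixed rational rules of the shapes in (1.2) whose leading block is spectrally equivalent to $A$, none has a better order of dependence on the angle than $\mathscr P_D$ and $\mathscr P_T$.

Section 2 defines rational rules and introduces two model problems. Finite termination is studied in section 3, and rates of convergence in section 4. Section 5 gives examples showing the role of the hypotheses, and section 6 offers conclusions.

## 2. Rational rules and model problems.

Arithmetic is exact throughout, and iterations start from zero. We write

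$$
J=\begin{bmatrix}B\\C\end{bmatrix},\qquad S=JA^{-1}J^T,\qquad E=\operatorname{diag}(0,D).
$$

The matrix $\mathscr A$ is nonsingular exactly when $S+E\succ0$; see [2]. Let $\mathcal K$ be the class of nonsingular systems (1.1), and let $\mathcal K_0$ be the subclass with $D=0$. The *size* of a system is $(n,m,p)$, where we allow $m=0$ or $p=0$. The *direct sum* of two systems has the blocks $A\oplus A'$, $B\oplus B'$, $C\oplus C'$ and $D\oplus D'$.

**Definition 2.1.** A *rule* on $\mathcal K$ or $\mathcal K_0$ assigns to each system in that class real nonsingular matrices $P_1,P_2,P_3$ of orders $n,m,p$. It is *rational* if it has the following two properties.

- **(R1)** The systems of each size can be partitioned into finitely many semialgebraic sets, on each of which the entries of the $P_i$ are rational functions of the entries of $A,B,C,D$.
- **(R2)** The matrices assigned to a direct sum are the direct sums of those assigned to the summands.

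The rule is *SPD* if the $P_i$ are always SPD.

Property (R1) holds for any algorithm whose number of arithmetic operations and comparisons is bounded in terms of the size. Both properties hold for any expression in the blocks and identity matrices that uses sums, products, transposes, inverses and fixed scalars, provided it is defined on the whole class. Diagonal and triangular parts may also be taken. Hence exact Schur complements, augmented Lagrangian blocks and fixed numbers of relaxation sweeps are covered. Parameters tuned to the whole system are treated in Corollary 3.7.

We put $W=\operatorname{diag}(P_2,P_3)$ and consider the preconditioners

$$
\mathscr P=\begin{bmatrix}P_1&\eta J^T\\ \zeta J&W\end{bmatrix},\qquad (\eta,\zeta)\in\{(0,0),(1,0),(0,1)\}. \tag{2.1}
$$

We denote by $d(\mathscr P,\mathscr A)$ the degree of the minimal polynomial of $\mathscr P^{-1}\mathscr A$. It equals the number of steps that GMRES, or MINRES if $\mathscr P\succ0$, takes to terminate for the worst right-hand side.

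**Lemma 2.2.** *If $CA^{-1}B^T\ne0$, then $d(\mathscr P,\mathscr A)\ge3$ for every nonsingular $\mathscr P=\operatorname{diag}(P_1,P_2,P_3)$.*

*Proof.* Suppose that $\mathscr M=\mathscr P^{-1}\mathscr A$ satisfies $\mathscr M^2=a_1\mathscr M+a_0I$. The $(1,2)$ block of this equation gives $P_1^{-1}B^T=a_1A^{-1}B^T$, and $a_1\ne0$ because $B\neq0$. The $(3,2)$ block gives $CP_1^{-1}B^T=0$. Hence $CA^{-1}B^T=0$. □

Our hard instances are direct sums of small systems. For $\tau>0$, define

$$
\mathscr A_\tau=\left[\begin{array}{cc|c|c}1&1&1&0\\1&1+\tau&0&1\\\hline1&0&0&0\\\hline0&1&0&0\end{array}\right],\qquad
\mathscr B_\tau=\begin{bmatrix}1&1\\1&-\tau\end{bmatrix}. \tag{2.2}
$$

The first has size $(2,1,1)$, with $J=I$, $D=0$ and $CA^{-1}B^T=-1/\tau\neq0$. The second has size $(1,0,1)$ and $D=\tau$.

By (R1), the blocks assigned to either family agree with rational functions of $\tau$ on some interval $(0,\tau_0)$. We regard such functions as defined on the Riemann sphere, so an identity that holds on an interval holds everywhere. The *order* of a function at a point is positive at a zero and negative at a pole.

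For $\mathscr A_\tau$, write $\alpha=P_2$, $\beta=(1+\tau)P_3$ and

$$
H=WA=\begin{bmatrix}\alpha&\alpha\\ \beta/(1+\tau)&\beta\end{bmatrix},\qquad
\operatorname{tr}H=\alpha+\beta,\qquad \det H=\frac{\alpha\beta\,\tau}{1+\tau}. \tag{2.3}
$$

Since $J=I$, we have

$$
\mathscr A_\tau^{-1}\mathscr P=\begin{bmatrix}\zeta I&W\\ P_1-\zeta A&\eta I-AW\end{bmatrix}. \tag{2.4}
$$

In the block diagonal case, the characteristic polynomial of this matrix is

$$
f(\mu)=\det(\mu^2I+\mu H-WP_1). \tag{2.5}
$$

Its eigenvectors are then the nonzero vectors $(x;\mu W^{-1}x)$ with $(\mu^2I+\mu H-WP_1)x=0$.

The following parity observation is used in all our lower bounds.

**Lemma 2.3.** *If the product of two rational functions has a simple pole at a point, then their sum has a pole there. In particular, if $\alpha,\beta$ are rational and $\det H$ is finite and nonzero at $\tau=0$, then $\operatorname{tr}H$ has a pole at $\tau=0$.*

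*Proof.* The two orders add up to $-1$. They are therefore different, and the smaller one is negative. This smaller order is the order of the sum. The second assertion follows from (2.3). □

## 3. Finite termination.

In this section $\mathscr P=\operatorname{diag}(P_1,P_2,P_3)$. We treat $D=0$ and $D\ne0$ in turn, and then combine the results.

### 3.1. The case $D=0$.

We begin with a preconditioner that terminates in four steps. Let

$$
\Sigma_B=S_B-BA^{-1}C^TS_C^{-1}CA^{-1}B^T,\qquad
\Sigma_C=S_C-CA^{-1}B^TS_B^{-1}BA^{-1}C^T
$$

be the two Schur complements of $S$. Indefinite block diagonal scalings for a single constraint were studied in [7]. The construction below combines such a scaling with a triangular factorization of the kind used in symmetric SOR.

**Theorem 3.1.** *Let $\mathscr A\in\mathcal K_0$ and*

$$
\mathscr P=\operatorname{diag}\Big(A-\tfrac12B^T\Sigma_B^{-1}B+C^T\big(\tfrac32\Sigma_C^{-1}-2S_C^{-1}\big)C,\;-2\Sigma_B,\;-2\Sigma_C\Big). \tag{3.1}
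$$

*Then the leading block of $\mathscr P$ is SPD, and $(I-\mathscr P^{-1}\mathscr A)^4=0$.*

*Proof.* Partition $G=S^{-1}$ into blocks $G_{ij}$. Then $G_{11}=\Sigma_B^{-1}$, $G_{22}=\Sigma_C^{-1}$ and $G_{22}-G_{21}G_{11}^{-1}G_{12}=S_C^{-1}$. Put

$$
V=W^{-1}=-\tfrac12\operatorname{diag}(G_{11},G_{22}),\qquad
L=\begin{bmatrix}0&0\\G_{21}&0\end{bmatrix},\qquad X=-(V-L)V^{-1}(V-L)^T.
$$

We have $X\succ0$ and $G=L+L^T-2V$. It follows that

$$
X-G=V-LV^{-1}L^T=\operatorname{diag}\big(-\tfrac12\Sigma_B^{-1},\ \tfrac32\Sigma_C^{-1}-2S_C^{-1}\big),
$$

so that $P_1=A+J^T(X-G)J$.

Let the columns of $Z$ form a basis of $\ker J$, and set $U=[\,Z,\ A^{-1}J^TG\,]$. Then $U$ is nonsingular and

$$
JU=[\,0,\ I\,],\qquad U^TAU=\operatorname{diag}(Z^TAZ,G),\qquad U^TP_1U=\operatorname{diag}(Z^TAZ,X). \tag{3.2}
$$

Thus $P_1\succ0$, and $\mu\mathscr A-\mathscr P$ is congruent to

$$
(\mu-1)Z^TAZ\ \oplus\ \begin{bmatrix}\mu G-X&\mu I\\ \mu I&-W\end{bmatrix}.
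$$

The Schur complement of $-W$ in the second summand is

$$
\mu^2V+\mu G-X=\big((\mu-1)V+L\big)\,V^{-1}\,\big((\mu-1)V+L^T\big).
$$

Since $LV^{-1}L=0$, the first factor has the inverse $(\mu-1)^{-1}V^{-1}-(\mu-1)^{-2}V^{-1}LV^{-1}$. The last factor is its transpose. Hence the only finite pole of $(\mu\mathscr A-\mathscr P)^{-1}$ is $\mu=1$, and its multiplicity is at most four. This means that $(I-\mathscr A^{-1}\mathscr P)^4=0$, which is equivalent to the claim. □

The next proposition will show that four cannot be replaced by three.

**Proposition 3.2.** *Let $\mathscr P(\tau)$ be nonsingular, block diagonal and rational in $\tau$ on an open interval $\mathcal I\subset(0,\infty)$. If $d(\mathscr P(\tau),\mathscr A_\tau)\le3$ throughout $\mathcal I$, then the polynomial $f$ in (2.5) varies with $\tau$.*

*Proof.* Suppose that $f$ is independent of $\tau$. For each $\tau\in\mathcal I$, the $4\times4$ matrix (2.4) has an eigenvalue $\mu_0$ of geometric multiplicity at least two. The description of its eigenvectors gives $\mu_0^2I+\mu_0H-WP_1=0$. Therefore

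$$
f(\mu)=(\mu-\mu_0)^2\det\big((\mu+\mu_0)I+H\big).
$$

There are at most four possible values of $\mu_0$, so $\operatorname{tr}H$ and $\det H$ take finitely many values on $\mathcal I$. Being rational, they are constant. Since $\det H\ne0$, this contradicts Lemma 2.3. □

For SPD preconditioners, no assumption on the minimal polynomial is needed. The main point of the proof is that a constant spectrum would yield a rational parametrization of an elliptic curve.

**Proposition 3.3.** *Let $\mathscr P(\tau)$ be SPD, block diagonal and rational in $\tau$ on an open interval $\mathcal I\subset(0,\infty)$. Then the polynomial $f$ in (2.5) varies with $\tau$.*

*Proof.* Suppose that $f$ is independent of $\tau$. Its coefficient $\operatorname{tr}H=\alpha+\beta$ is a positive constant. After multiplying $\mathscr P$ by a positive constant, we may write $\alpha=1+y$ and $\beta=1-y$ with $y$ rational. We proceed in three steps.

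**Step I.** We first derive an identity between rational functions. Put

$$
g=\frac{\alpha\beta}{1+\tau},\qquad \rho=y^2+g.
$$

Then $g>0$ on $\mathcal I$, and

$$
1-\rho=g\tau=\frac{(1-y^2)\tau}{1+\tau}=\det H. \tag{3.3}
$$

Thus $\rho<1$ on $\mathcal I$. Since $\operatorname{tr}H$ is constant, Lemma 2.3 shows that $\rho$ is not constant.

With $s=\mu+\frac12$, we have

$$
\mu^2I+\mu H-WP_1=s^2I+s(H-I)-Y,\qquad Y=WP_1+\tfrac12(H-I)+\tfrac14I.
$$

Because $P_1$ is symmetric, there are real rational functions $z_0,z_1,z_2$ such that

$$
Y=\begin{bmatrix}z_0+z_1&\alpha z_2\\ \beta z_2/(1+\tau)&z_0-z_1\end{bmatrix}.
$$

Taking the determinant gives

$$
f(s-\tfrac12)=(s^2-z_0)^2-(sy-z_1)^2-g(s-z_2)^2=s^4-c_2s^2+c_1s+c_0. \tag{3.4}
$$

By assumption, the coefficients

$$
c_2=2z_0+\rho,\qquad c_1=2(yz_1+gz_2),\qquad c_0=z_0^2-z_1^2-gz_2^2
$$

are constants. We substitute them into the identity

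$$
(y^2+g)(z_1^2+gz_2^2)-(yz_1+gz_2)^2=g(z_1-yz_2)^2
$$

and obtain

$$
R(\rho)=4g(z_1-yz_2)^2,\qquad\text{where}\quad R(x)=x\big((c_2-x)^2-4c_0\big)-c_1^2. \tag{3.5}
$$

Together with (3.3), this gives

$$
(1-\rho)R(\rho)=\tau h^2,\qquad h=2g(z_1-yz_2). \tag{3.6}
$$

**Step II.** Next we locate the roots of $R$. The matrix $\mathscr A_\tau$ has two positive and two negative eigenvalues, and $\mathscr P\succ0$. Hence the roots of (3.4) are real and satisfy

$$
s_1\ge s_2>\tfrac12>s_3\ge s_4,\qquad s_1+s_2+s_3+s_4=0.
$$

The polynomial $R$ is the classical resolvent cubic of (3.4), with roots

$$
e_1=(s_1+s_4)^2,\qquad e_2=(s_1+s_3)^2,\qquad e_3=(s_1+s_2)^2.
$$

These satisfy

$$
e_3>1,\qquad e_3-e_2=(s_2-s_3)(s_1-s_4)>0,\qquad e_2-e_1=(s_3-s_4)(s_1-s_2)\ge0.
$$

On $\mathcal I$ we have $\rho<1<e_3$, and $R(\rho)\ge0$ by (3.5). Therefore $e_1\le\rho\le e_2$ there. Since $\rho$ is not constant, we conclude that

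$$
e_1<e_2<e_3,\qquad e_1<1<e_3.
$$

**Step III.** Suppose first that $e_2=1$. Then (3.6) reads

$$
(1-\rho)^2(\rho-e_1)(e_3-\rho)=\tau h^2,
$$

so $(\rho-e_1)(e_3-\rho)$ has odd order at $\tau=0$. If $y$ is finite at $0$, then (3.3) gives $\rho(0)=1$, and this order is zero. If $y$ has a pole at $0$, then so does $\rho$, and this order is twice that of $\rho$. Both alternatives are contradictions.

Now suppose that $e_2\ne1$, so that $1,e_1,e_2,e_3$ are distinct. Let $N\geq1$ be the degree of the rational function $\varphi(\sigma)=\rho(\sigma^2)$. By (3.6),

$$
(\varphi-1)(\varphi-e_1)(\varphi-e_2)(\varphi-e_3)=-\big(\sigma h(\sigma^2)\big)^2.
$$

At every point of the Riemann sphere where $\varphi$ takes one of these four values, it therefore does so with even multiplicity. Each of the four values has at most $N/2$ preimages. Consequently,

$$
\sum_\sigma(\operatorname{mult}_\sigma\varphi-1)\ge4\cdot\frac N2=2N.
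$$

By the Riemann–Hurwitz formula this sum equals $2N-2$, a contradiction. □

### 3.2. The case $D\neq0$ and the optimal counts.

When $D$ may be nonzero, an obstruction is present for blocks of either sign. Part (ii) below supplies the matching construction. Its leading block is of the augmented form used in [8] to produce the eigenvalue $1$ with multiplicity $n$.

**Proposition 3.4.**

(i) *Let $\mathscr P(\tau)$ be nonsingular, diagonal and rational in $\tau$ on an open subinterval of $(0,\infty)$. Then the characteristic polynomial of $\mathscr P(\tau)^{-1}\mathscr B_\tau$ varies with $\tau$.*

(ii) *For $\mathscr A\in\mathcal K$, let $G=(S+E)^{-1}$ and $Q=G_{22}+3G_{22}DG_{22}$. The SPD rational rule*

$$
P_2=2\big(G_{11}+G_{12}Q^{-1}G_{21}\big)^{-1},\qquad P_3=G_{22}^{-1},\qquad P_1=A+J^T(W+E)^{-1}J \tag{3.7}
$$

*satisfies $d(\mathscr P,\mathscr A)\le p+2$.*

*Proof.* (i) Let $a_1,a_2$ be the diagonal entries of $\mathscr P^{-1}\mathscr B_\tau$. Its trace is $a_1+a_2$, and its determinant is $a_1a_2(1+\tau)/\tau\ne0$. If the determinant is constant, then $a_1a_2$ has a simple pole at $\tau=-1$. By Lemma 2.3, the trace is then not constant.

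(ii) Put $F=W+E$, $T=S+E$ and $\Phi=[\,-F^{-1}J,\ I\,]$. Then $\mathscr P=\mathscr A+\Phi^TF\Phi$. The eigenvalues of $\mathscr A^{-1}\mathscr P$ are therefore $1$, repeated $n$ times, together with those of $I+F\Phi\mathscr A^{-1}\Phi^T$. From

$$
\mathscr A^{-1}=\begin{bmatrix}A^{-1}&0\\0&0\end{bmatrix}-\begin{bmatrix}-A^{-1}J^T\\ I\end{bmatrix}G\begin{bmatrix}-JA^{-1}&I\end{bmatrix}
$$

we obtain

$$
F\Phi\mathscr A^{-1}\Phi^TF=S-(T+W)G(T+W)=-E-2W-WGW.
$$

Hence $I+F\Phi\mathscr A^{-1}\Phi^T=-(W+WGW)F^{-1}$. By (3.7),

$$
W^{-1}(W+WGW-3F)W^{-1}=G-2W^{-1}-3W^{-1}EW^{-1}
=\begin{bmatrix}-G_{12}Q^{-1}G_{21}&G_{12}\\G_{21}&-Q\end{bmatrix}.
$$

This matrix has rank $p$, so $-3$ is an eigenvalue of $\mathscr A^{-1}\mathscr P$ of multiplicity at least $m$. At most $p$ further eigenvalues remain. Since $\mathscr P\succ0$, the preconditioned matrix is diagonalizable, and the bound follows. □

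We can now prove the first main result.

**Theorem 3.5.** *Let $m,p\ge1$ and $n\ge m+p$. Define $d_*$ as follows:*

(a) *for SPD rational rules on $\mathcal K_0$, $d_*=\min(m,p)+2$;*

(b) *for arbitrary rational rules on $\mathcal K_0$, $d_*=4$ if $\min(m,p)\ge2$, and $d_*=3$ otherwise;*

(c) *for rational rules on $\mathcal K$, whether or not they are required to be SPD, $d_*=p+2$.*

*In each case, the block diagonal preconditioner of every such rule has $d(\mathscr P,\mathscr A)\ge d_*$ for some system of size $(n,m,p)$ in the class. Some such rule has $d(\mathscr P,\mathscr A)\le d_*$ for all these systems.*

*Proof.* The upper bounds follow from Theorem 3.1 and Proposition 3.4(ii). When $D=0$ and $m<p$, we interchange $B$ and $C$ in the latter.

For the lower bounds we use three observations. First, by (R2), the minimal polynomial for a direct sum is the least common multiple of those for its summands. Adding a summand never lowers the degree, and a summand with a new eigenvalue raises it.

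Second, the systems constructed below can be padded to size $(n,m,p)$ with systems from $\mathcal K_0$ of sizes $(1,1,0)$, $(1,0,1)$ and $(1,0,0)$.

Third, suppose that the characteristic polynomial for one of the families (2.2) varies on $(0,\tau_0)$. It then takes infinitely many values. Only finitely many monic polynomials of a given degree have all their roots in a given finite set. Hence some member of the family has an eigenvalue outside any prescribed finite set.

(a) Start with $\mathscr A_1$, which gives degree at least three by Lemma 2.2. By Proposition 3.3, we can add $\min(m,p)-1$ systems $\mathscr A_\tau$, each bringing a new eigenvalue.

(b) The bound three follows from Lemma 2.2. Let $\min(m,p)\ge2$. If some $\mathscr A_\tau$ gives degree four, we use it. Otherwise Proposition 3.2 applies, and two summands chosen as in (a) give degree at least four.

(c) Start with $\mathscr A_1$. By Proposition 3.4(i), we can add $p-1$ systems $\mathscr B_\tau$, each bringing a new eigenvalue. □

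**Remark 3.6.** The lower bounds are not confined to direct sums. Suppose that the rule is given by a single rational expression on the systems of size $(n,m,p)$, and let $\mathscr M=\mathscr P^{-1}\mathscr A$. The Gram determinant of $I,\mathscr M,\dots,\mathscr M^{d_*-1}$ is a rational function of the data. It is nonzero at the system just constructed. Therefore $d(\mathscr P,\mathscr A)\ge d_*$ for *almost every* system of that size in the class.

The argument for (c) also applies when $m=0$. Starting from $\mathscr B_1$, which gives degree two, it yields the lower bound $p+1$ for stabilized $2\times2$ block systems. This extends the negative result of [14] to all rational rules.

Many preconditioners contain parameters chosen from global information, such as extreme eigenvalues. By an *$\ell$-parameter family* we mean rational rules indexed by a vector $\pi$ in a semialgebraic subset of $\mathbb R^\ell$, such that (R1) holds jointly in the data and $\pi$. Each parameter saves at most one step in (a) and (c), however it is chosen.

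**Corollary 3.7.** *Consider an $\ell$-parameter family of rules as in case* (a) *or* (c) *of Theorem 3.5. There is a system of size $(n,m,p)$ in the class for which $d(\mathscr P_\pi,\mathscr A)\ge d_*-\ell$ for every $\pi$.*

*Proof.* Let $\mathbb F\subset\mathbb R$ be the field generated by the finitely many coefficients that describe the semialgebraic sets and rational functions for the sizes of the model problems. Use the construction in Theorem 3.5, but choose the $d_*-3$ added summands with positive parameters $\tau_i$ that are algebraically independent over $\mathbb F$.

Fix $\pi$. The field $\mathbb F'=\mathbb F(\pi)$ has transcendence degree at most $\ell$ over $\mathbb F$. After renumbering, $\tau_1,\dots,\tau_r$ are therefore algebraically independent over $\mathbb F'$ for some $r\ge\max(0,d_*-3-\ell)$.

For $i\le r$, no nonzero polynomial over $\mathbb F'$ vanishes at $\tau_i$. Thus, on an interval around $\tau_i$, the rule is given by fixed functions in $\mathbb F'(\tau)$. By Proposition 3.3 or 3.4(i), some coefficient of the characteristic polynomial is a nonconstant element of $\mathbb F'(\tau)$. Its value at $\tau_i$, and hence some eigenvalue of the $i$th summand, is transcendental over $\mathbb F'(\tau_1,\dots,\tau_{i-1})$.

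The eigenvalues for $\mathscr A_1$ and for the earlier summands are algebraic over that field. Each of the $r$ summands therefore brings a new eigenvalue, and the degree is at least $3+r\ge d_*-\ell$. □

## 4. Rates of convergence.

A minimal polynomial of large degree is compatible with fast convergence to a tolerance, so we now bound the residuals themselves. In this section $D=0$, and $\mathscr P$ has any one of the three shapes in (2.1).

Let $\theta\in(0,\pi/2]$ be the smallest principal angle between the ranges of $A^{-1/2}B^T$ and $A^{-1/2}C^T$. Thus

$$
\cos\theta=\|\Theta\|_2,\qquad \Theta=S_B^{-1/2}BA^{-1}C^TS_C^{-1/2}.
$$

For $\mathscr A_\tau$ we have $\tan^2\theta=\tau$. The angle of a direct sum is the smallest angle of its summands.

We assume that the leading block is spectrally equivalent to $A$ in the following weak sense. There is a constant $c\ge1$ such that, for all systems in $\mathcal K_0$,

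$$
c^{-1}\le|\nu|\le c\qquad\text{for every eigenvalue }\nu\text{ of }A^{-1}P_1. \tag{4.1}
$$

No symmetry, definiteness or boundedness is required of $P_2$ and $P_3$.

We recall two facts from potential theory.

- *Extended maximum principle* [13, Theorem 3.6.9]. Let a subharmonic function on a bounded domain be bounded above. If its upper limit is at most zero at all but finitely many boundary points, then it is at most zero in the domain.
- *Bernstein's lemma*, in a form that follows from [13, Theorem 5.5.7]. Let $\mathcal E\subset\mathbb C$ be compact and connected, with more than one point. For each bounded set there is a constant $K$ such that $|q|\le e^{Kk}\max_{\mathcal E}|q|$ on that set, for every $k$ and every polynomial $q$ of degree at most $k$.

**Lemma 4.1.** *Let $\lambda$ be meromorphic near the closed unit disc, with a zero or pole at $0$ and no other zeros or poles in that disc. Let $\kappa\geq1$ be an integer, and put*

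$$
\mathcal E_\delta=\{\lambda(w):w^\kappa\in[\delta,1]\}.
$$

*There is a constant $K$ such that, for all $0<\delta\le1/6$, all $k\geq1$ and all polynomials $q$ of degree at most $k$,*

$$
|q(0)|\le e^{Kk\sqrt\delta}\max_{\mathcal E_\delta}|q|.
$$

*Proof.* We may assume that $\max_{\mathcal E_\delta}|q|=1$. Define

$$
v(z)=\frac1k\max_{w^\kappa=z}\log^+|q(\lambda(w))|,\qquad M(r)=\max_{|z|=r}v(z).
$$

The function $v$ is continuous for $0<|z|\le1$, subharmonic in the interior of this set, and zero on $[\delta,1]$.

Let $\Omega$ be the open unit disc with $\{0\}\cup[\delta,1)$ removed. Using the principal square root, set

$$
\xi=\Big(\frac{\delta-z}{1-\delta z}\Big)^{1/2},\qquad
\omega(z)=\frac4\pi\operatorname{Re}\arctan\xi=\frac2\pi\arg\big(1-|\xi|^2+2i\operatorname{Re}\xi\big).
$$

Then $\omega$ is harmonic in $\Omega$. It tends to $0$ on the slit and to $1$ on the unit circle, except at $z=1$. Also, $0\le\omega\le(4/\pi)\arctan|\xi|$.

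*Case 1: $\lambda(0)=0$.* Each $\mathcal E_\delta$ contains the fixed connected set $\lambda([2^{-1/\kappa},1])$. Bernstein's lemma gives $v\le K_1$, with $K_1$ independent of $q$, $k$ and $\delta$. By the maximum principle, $v\le K_1\omega$ in $\Omega$. Letting $z\to0$ yields

$$
k^{-1}\log^+|q(0)|\le(4/\pi)K_1\sqrt\delta.
$$

*Case 2: $\lambda$ has a pole of multiplicity $j$ at $0$.* The function

$$
\Gamma(z)=\log\left|\frac{\sqrt{\delta-z}+\sqrt\delta}{\sqrt{\delta-z}-\sqrt\delta}\right|
=\log\frac{|\sqrt{\delta-z}+\sqrt\delta|^2}{|z|}
$$

is nonnegative and harmonic in $\Omega$. Near $0$ we have $\Gamma(z)=\log(1/|z|)+O(1)$ and $v(z)\le(j/\kappa)\log(1/|z|)+O(1)$. Hence $v-(j/\kappa)\Gamma$ is bounded above, and the maximum principle gives

$$
v\le M(1)\,\omega+(j/\kappa)\,\Gamma\qquad\text{in }\Omega. \tag{4.2}
$$

Let $\Lambda=\max_{|w|=1}|\lambda(w)|$. Fix $r\in(0,1/6]$, depending only on $\lambda$ and $\kappa$, such that $|\lambda(w)|>\Lambda$ on the circle $|w|^\kappa=r$. The image of this circle avoids the disc of radius $\Lambda$ about $0$. By the argument principle, it has winding number $-j\ne0$ about $0$. The disc therefore lies in a bounded component of the complement of the image curve. The maximum modulus principle for $q$ gives

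$$
M(1)\le M(r),\qquad k^{-1}\log^+|q(0)|\le M(r).
$$

On $|z|=r$ we have $|\xi|^2\le(r+\delta)/(1+r\delta)\le1/3$, so $\omega\le2/3$. On the same circle,

$$
\Gamma\le2\log\big(\sqrt{1+\delta/r}+\sqrt{\delta/r}\big)\le2\sqrt{\delta/r}.
$$

Thus (4.2) gives $M(r)\le\frac23M(r)+2(j/\kappa)\sqrt{\delta/r}$. It follows that $M(r)\le6(j/\kappa)\sqrt{\delta/r}$, which proves the claim. □

In the next theorem, $\|\cdot\|$ is the Euclidean norm or the norm $(v^T\mathscr Q^{-1}v)^{1/2}$, where $\mathscr Q$ is the block diagonal matrix given by any SPD rule satisfying (R2). This includes the norm minimized by preconditioned MINRES.

**Theorem 4.2.** *Fix a rational rule on $\mathcal K_0$ satisfying* (4.1), *and one of the shapes in* (2.1). *There are constants $K,\theta_0>0$ with the following property. For every $\theta\in(0,\theta_0]$ and $k\ge1$, there are a matrix $\mathscr A\in\mathcal K_0$ of order at most $8k+12$ with angle $\theta$, and a real vector $b\ne0$, such that*

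$$
\|b-\mathscr Au\|\ge e^{-Kk\theta}\|b\|
\qquad\text{for all }u\in\operatorname{span}\{(\mathscr P^{-1}\mathscr A)^i\mathscr P^{-1}b:0\le i<k\}.
$$

*In particular, reducing the residual by a factor $\varepsilon$ takes at least $K^{-1}\theta^{-1}\log(1/\varepsilon)$ steps in the worst case.*

*Proof.* **Step I.** We show that some eigenvalue for $\mathscr A_\tau$ tends to zero or infinity as $\tau\to0$. On an interval $(0,\tau_0)$, the characteristic polynomial of $\mathscr P^{-1}\mathscr A_\tau$ has coefficients that are rational in $\tau$. By Puiseux's theorem, there is an integer $\kappa\ge1$ such that, after the substitution $\tau=w^\kappa$, its four roots are meromorphic functions of $w$ near $0$. None is identically zero.

From (2.4), $\eta\zeta=0$ and $\det\mathscr A_\tau=1$, we get

$$
\operatorname{tr}(\mathscr A_\tau^{-1}\mathscr P)=2(\eta+\zeta)-\operatorname{tr}H,\qquad
\det(\mathscr A_\tau^{-1}\mathscr P)=\det(A^{-1}P_1)\det H.
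$$

By (4.1), $\det(A^{-1}P_1)$ is finite and nonzero at $\tau=0$. If all four roots were finite and nonzero at $w=0$, then $\operatorname{tr}H$ would be finite at $\tau=0$, and $\det H$ would be finite and nonzero. Lemma 2.3 excludes this.

Hence one root $\lambda$ has a zero or a pole at $0$. After decreasing $\tau_0$ and rescaling $w$, we may assume that $\tau_0\le1$ and that $\lambda$ satisfies the hypotheses of Lemma 4.1. Moreover, $\lambda(w)$ is an eigenvalue of $\mathscr A_\tau\mathscr P^{-1}$ whenever $\tau=\tau_0w^\kappa\in(0,\tau_0]$.

Define $\theta_0$ by $\tan^2\theta_0=\tau_0/6$. For $\theta\le\theta_0$, put $\delta=\tan^2\theta/\tau_0$, so that $\sqrt\delta\le2\theta/\sqrt{\tau_0}$. Let $\Pi_k$ be the set of real polynomials of degree at most $k$ with $q(0)=1$. With a new constant $K$, Lemma 4.1 gives

$$
\varepsilon_*:=\min_{q\in\Pi_k}\max_{\mathcal E_\delta}|q|\ge e^{-Kk\theta}.
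$$

**Step II.** We pass to finitely many points by a convexity argument familiar from worst-case GMRES for normal matrices [9]. Let $q_*$ attain the minimum, which exists because $\mathcal E_\delta$ is infinite and compact.

By optimality, zero lies in the convex hull of the gradients at $q_*$ of the functions $q\mapsto|q(z)|^2$, taken over the points $z\in\mathcal E_\delta$ with $|q_*(z)|=\varepsilon_*$. The affine space $\Pi_k$ has dimension $k$. By Carathéodory's theorem, at most $k+1$ such points $z_i$ suffice, with weights $\gamma_i>0$ summing to one. Then $q_*$ also minimizes the convex function $\sum_i\gamma_i|q(z_i)|^2$. Therefore

$$
\sum_i\gamma_i|q(z_i)|^2\ge\varepsilon_*^2\qquad\text{for all }q\in\Pi_k. \tag{4.3}
$$

**Step III.** Each $z_i$ is an eigenvalue of $\mathscr A_{\tau_i}\mathscr P^{-1}$ for some $\tau_i\in[\tan^2\theta,\tau_0]$. Let $v_i$ be a corresponding complex eigenvector with $\|\operatorname{Re}v_i\|^2+\|\operatorname{Im}v_i\|^2=1$.

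Let $\mathscr A$ be the direct sum of two copies of each $\mathscr A_{\tau_i}$ and one copy of $\mathscr A_{\tan^2\theta}$. Its angle is $\theta$, and its order is at most $4(2k+3)$. Let $b$ have the components $\sqrt{\gamma_i}\operatorname{Re}v_i$ and $\sqrt{\gamma_i}\operatorname{Im}v_i$ in the two copies of $\mathscr A_{\tau_i}$, and zero in the last summand. Then $\|b\|=1$.

Every residual in the statement has the form $q(\mathscr A\mathscr P^{-1})b$ with $q\in\Pi_k$. By (R2), and because $q$ is real, its squared norm is $\sum_i\gamma_i|q(z_i)|^2$. The result follows from (4.3). □

The standard Chebyshev estimate shows that the preconditioners (1.2) attain this order.

**Proposition 4.3.** *Let $\mathscr A\in\mathcal K_0$ have angle $\theta$. In the norm $(v^T\mathscr P_D^{-1}v)^{1/2}$, the minimal relative residual is at most $4e^{-k\theta}$ after $2k+1$ steps with $\mathscr P_D$, and after $k+1$ steps with $\mathscr P_T$.*

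*Proof.* Let $\hat J=\operatorname{diag}(S_B,S_C)^{-1/2}JA^{-1/2}$. The matrix

$$
\hat S=\hat J\hat J^T=\begin{bmatrix}I&\Theta\\ \Theta^T&I\end{bmatrix}
$$

has its spectrum in $[1-\cos\theta,1+\cos\theta]$. The scaled Chebyshev polynomial $q_k\in\Pi_k$ for this interval satisfies

$$
\|q_k(\hat S)\|_2\le2\Big(\frac{1-\tan(\theta/2)}{1+\tan(\theta/2)}\Big)^k\le2e^{-k\theta}.
$$

Under the change of variables $v\mapsto\mathscr P_D^{-1/2}v$, the norm becomes Euclidean, and $\mathscr A\mathscr P_D^{-1}$ and $\mathscr A\mathscr P_T^{-1}$ become

$$
\begin{bmatrix}I&\hat J^T\\ \hat J&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I&0\\ \hat J&\hat S\end{bmatrix}.
$$

The first matrix is symmetric. Each of its eigenvalues $\lambda\ne1$ lies in $(-1,2)$ and has $\lambda^2-\lambda$ in the spectrum of $\hat S$. The polynomial $(1-\lambda)q_k(\lambda^2-\lambda)$ therefore gives the bound.

For the second matrix we use $(1-\lambda)q_k(\lambda)$. The only nonzero block row of the result is $q_k(\hat S)[\,-\hat J,\ I-\hat S\,]$, and

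$$
\|[\,-\hat J,\ I-\hat S\,]\|_2^2=\|\hat S+(I-\hat S)^2\|_2\le3.\qquad\square
$$

**Remark 4.4.** Theorem 4.2 covers the block diagonal preconditioner with exact nested Schur complements studied in [3, 5]. It also covers stationary iterations whose splitting matrix is (2.1), such as Uzawa iterations with relaxation matrices given by a fixed rational rule. The constants depend on the rule, and we make no claim about parameters that are retuned as $\theta\to0$.

## 5. Examples.

The following examples can be checked by direct calculation. The first three show that the hypotheses matter.

**Example 5.1.** Assumption (4.1) cannot be omitted from Theorem 4.2, since the rational rule (3.1) terminates in four steps for every angle. For $\mathscr A_\tau$ it gives

$$
P_1=\begin{bmatrix}1/2&1\\1&(5+\tau)/2\end{bmatrix},\qquad P_2=-2,\qquad P_3=-\frac2{1+\tau},\qquad f(\mu)=(\mu-1)^4.
$$

Here $\det(A^{-1}P_1)=(1+\tau)/(4\tau)$ is unbounded as $\tau\to0$.

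**Example 5.2.** Property (R1) cannot be omitted from Theorem 4.2 either. Take $P_1=A$ and

$$
P_2=S_B^{1/2}(I-\Theta\Theta^T)^{1/2}S_B^{1/2},\qquad P_3=-S_C^{1/2}(I-\Theta^T\Theta)^{1/2}S_C^{1/2}.
$$

This rule satisfies (R2) and (4.1). The matrix $N=\operatorname{diag}(I,-I)\hat S$ has $N^2=\operatorname{diag}(I-\Theta\Theta^T,I-\Theta^T\Theta)$, and $W^{-1}S$ is similar to $(N^2)^{-1/2}N$. Hence $(W^{-1}S)^2=I$.

In the basis used in (3.2), $\mathscr P^{-1}\mathscr A$ becomes $I\oplus\mathscr M$, where

$$
\mathscr M=\begin{bmatrix}I&S\\W^{-1}&0\end{bmatrix},\qquad \mathscr M^2-\mathscr M=\operatorname{diag}(SW^{-1},W^{-1}S).
$$

It is annihilated by $(\lambda-1)\big((\lambda^2-\lambda)^2-1\big)$, so GMRES terminates within five steps. In particular, Theorem 4.2 does not follow from the block structure alone.

**Example 5.3.** A single square root also defeats Proposition 3.3. Put $t=1/(1+\tau)$, $z_0=(5-t)/2$ and $z_1=\frac12\sqrt{(1-t)(9-t)}$. For $\mathscr A_\tau$, take

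$$
P_1=\begin{bmatrix}z_0+z_1-\frac14&-\frac12\\-\frac12&(z_0-z_1-\frac14)/t\end{bmatrix},\qquad P_2=1,\qquad P_3=t.
$$

The first entry of $P_1$ is positive and $\det P_1=45/(16t)$, so $\mathscr P\succ0$. Formula (3.4) gives $f(s-\frac12)=s^4-5s^2+4$ for every $\tau$.

**Example 5.4.** The preprint version of [1] states, in (3.8)–(3.9), a bound for a two-parameter Uzawa iteration that involves only the parameters and the spectra of $S_B$ and $S_C$. That bound needs an additional dependence on the angle. Take $A=I_2$, $B=[\,1,\ 0\,]$ and $C=[\,\cos\theta,\ \sin\theta\,]$, with both parameters equal to $1/2$. The stated bound on the spectral radius is zero, whereas the spectral radius is $(1+\cos\theta)/2$.

## 6. Conclusions.

We have determined the optimal worst-case termination counts of block diagonal rational rules for (1.1). A count independent of the size is possible only when $D=0$ and positive definiteness is given up. In that case the preconditioner (3.1) attains the optimal value four. It is an ideal preconditioner, and we have not studied its inexact variants.

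For $D=0$, the dependence of $\mathscr P_D$ and $\mathscr P_T$ on the angle is of optimal order among fixed rational rules of the shapes (2.1) that satisfy (4.1). A better order requires leaving this class, for instance by coupling the two constraint blocks, augmenting the leading block, or using matrix square roots. These are worst-case statements, and a particular application may have additional structure that allows more. We leave open the best dependence on the angle when finitely many parameters may be tuned.
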